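# The Price of Hiding the Worst Scenario in Robust Blackbox Optimization with the Squared Exponential Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scenario approach to robust blackbox optimization maximizes the minimum of $N$ unknown functions. This paper determines what is lost when each of $T$ queries returns this minimum plus Gaussian noise, without revealing which scenario attained it. We work on $[0,1]^d$ with $d$ fixed, and take the worst case over scenarios in a ball of the reproducing kernel Hilbert space of the squared exponential kernel. When the worst scenario is revealed, the query rule of Bopardikar and Srivastava has average regret $O((\log T)^{d+1}\sqrt{N/T})$. We prove that when it is hidden, no algorithm has such a bound, whatever fixed power of $\log T$ and function of $N$ are allowed. For fixed $N$ and $T\to\infty$, the minimax average regret is $T^{-1/2}(\log T)^{dN/2+O(1)}$, with the $O(1)$ independent of $N$. For $(\log T)^{\omega(1)}\le N\le T^{o(1)}$, it is
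$$T^{-1/2}\exp\big((1+o(1))\sqrt{d\log N\log T}\big).$$
The lower bounds come from an explicit construction. The upper bounds come from an algorithm that is not computationally efficient.

## 1 Introduction

A design is often required to perform well under each of several operating conditions, or scenarios. If $f_i(x)$ is the performance of design $x$ in scenario $i$, then the quantity to maximize is $\min_i f_i(x)$. A simulator may allow the user to run one chosen scenario at a time. A stress test, or an experiment on a system limited by its weakest component, may report only the worst outcome.

Bopardikar and Srivastava [1] study the first situation. They keep one Gaussian process (GP) model per scenario and query the maximizer of the smallest upper confidence bound (UCB). Their regret bound is of order $\sqrt{N/T}$ times logarithmic and domain-dependent factors. In their Section 4.2, they mention the option of treating the minimum as a single blackbox. They set it aside because a minimum of Gaussian variables is not Gaussian, so GP-UCB [2] does not apply. This leaves open whether another algorithm could obtain a similar guarantee from the minimum alone. We answer this question in the worst-case counterpart of their model, where each scenario has bounded norm in the reproducing kernel Hilbert space (RKHS) of the squared exponential kernel.

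For one scenario, the problem is well understood. Scarlett, Bogunovic and Cevher [3] proved lower bounds using translates of a narrow peak, and Iwazaki [4] improved them on the sphere. On the cube, Ma and Scarlett [5] prove a lower bound of order $T^{-1/2}(\log T/\log\log T)^{d/2}$ on the average regret, within a factor $\sqrt{\log T}$ of the upper bound. Our results do not improve on theirs for $N=1$.

For several scenarios, work on robust and max-min bandits [6, 7] lets the learner choose which component to evaluate. Work on composite objectives [8] reveals all components. If only the minimum is seen, Lipschitz bandit algorithms [9] give regret $T^{-1/(d+2)}$ up to logarithms, for every $N$. We are not aware of a published lower bound for this feedback that grows with $N$.

This paper makes three contributions in the above model. First, we construct $N$ scenarios whose minimum is a much narrower peak than any one scenario can form. The resulting lower bound shows that the guarantee of [1] cannot be extended to a single blackbox. Second, we prove an upper bound that matches the leading constant in $\log(\sqrt T\cdot\text{regret})$ in two regimes, $1\ll N\ll\sqrt{\log T}$ and $\sqrt{\log T}\ll N\le T^{o(1)}$. Third, we apply both bounds to the regret under re-draw of [1]. With $T^\nu$ re-draws, small $\nu$, and the number of scenarios prescribed there, the exponent of $T$ is $-\frac12+\sqrt{d\nu}+O(\nu)$, compared with at most $-\frac12+\frac\nu2$ when the worst scenario is revealed.

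Several ingredients come from earlier work. The reduction from a peak to a regret bound follows [3]. The algorithm combines online regression with inverse gap weighting, as in [10, 11]. Its sampling distributions use the parametrization theorem of Binyamini and Novikov [12]; the link between parametrizations and Remez inequalities is discussed by Yomdin [13]. Our Lemma 4.2 bounds what the coreset literature calls sensitivity, which has been studied for minima of distances to subspaces [14].

Section 2 collects background results, and Section 3 formulates the problem. Section 4 states the bounds, the construction and the algorithm. Section 5 compares the rates in several regimes, and Section 6 concludes. All proofs are in the appendix.

## 2 Background Results and Notation

We fix a dimension $d$, a length scale $\ell$, a norm bound $B$ and a noise level $\rho$, all positive. Constants $c,C,C_1,\dots$ are positive and depend only on these four parameters. The values of $c$ and $C$ may change between occurrences. The horizon $T$ is assumed to exceed such a constant. We write
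$$X:=[0,1]^d,\qquad L:=\log T,\qquad \mathbb D_r:=\{z\in\mathbb C^d:\|z\|_\infty\le r\}.$$

### 2.1 The squared exponential kernel

Let $\Gamma(x):=\exp(-\|x\|_2^2/(2\ell^2))$ and $k(x,x'):=\Gamma(x-x')$. By [15], the RKHS of $k$ on $\mathbb R^d$ consists of the functions
$$f(x)=\Gamma(x)\sum_{\mathbf a}c_{\mathbf a}x^{\mathbf a}\quad\text{with}\quad\|f\|_k^2=\sum_{\mathbf a}\mathbf a!\,\ell^{2|\mathbf a|}c_{\mathbf a}^2<\infty,\tag{1}$$
where $\mathbf a$ ranges over multi-indices. Let $\mathcal F:=\{f:\|f\|_k\le B\}$. This class is translation invariant, and its members are bounded by $B$ on $\mathbb R^d$. By (1) and the Cauchy–Schwarz inequality, they extend to entire functions bounded by $C$ on $\mathbb D_6$.

Let $\mu_t$ and $\sigma_t$ be the GP posterior mean and standard deviation after $t$ observations, computed with kernel $k$ and noise variance $\rho^2$.

**Theorem 2.1 (Confidence bounds [2, 16]).** *There is a number $\gamma_T\le CL^{d+1}$ with the following property. Suppose $f\in\mathcal F$ is observed with independent $\mathcal N(0,\rho^2)$ noise at up to $T$ adaptively chosen points $x_t\in X$. Then $\sum_t\sigma_{t-1}(x_t)^2\le C\gamma_T$. Moreover, with probability at least $1-\epsilon$,*
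$$|f(x)-\mu_t(x)|\le\Big(B+\sqrt{2\gamma_T+2\log(1/\epsilon)}\Big)\sigma_t(x)\quad\text{for all }t\text{ and all }x\in X.$$

### 2.2 Sets defined by polynomials

**Theorem 2.2 (Sign patterns [17]).** *A family of $s\ge1$ real polynomials of degree at most $m\ge1$ on $\mathbb R^d$ realizes at most $(Csm)^d$ sign vectors in $\{-,0,+\}^s$.*

**Theorem 2.3 (Parametrization [12, Theorem 1]).** *Let $S\subset X$ be a nonempty set defined by polynomial equations and strict inequalities whose degrees sum to at most $n$. For every integer $m\ge1$, the set $S$ is covered by the images of at most $Cn^Cm^d$ maps $\phi:(0,1)^d\to S$ of class $C^m$ that satisfy $\|D^{\mathbf a}\phi\|_\infty\le\mathbf a!$ for $|\mathbf a|\le m$.*

The maps in [12] have $\dim S$ variables. We have added dummy variables where needed.

### 2.3 A Remez-type inequality

The *logarithmic measure* of $E\subset\mathbb R\setminus\{0\}$ is $\int_E dt/|t|$.

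**Lemma 2.1 (Small values of a polynomial).** *If $P$ is a polynomial of degree at most $m\ge1$, and $E\subset\mathbb R\setminus\{0\}$ is compact with logarithmic measure $4\theta>0$, then*
$$\max_E|P|\ge|P(0)|\tanh^m\theta.$$

We claim no novelty for this lemma. Its short proof adapts the classical argument for the analytic capacity of subsets of the line [18].

## 3 Problem set-up

The goal is to solve the scenario problem
$$J(D_N):=\max_{x\in X}g(x),\qquad g(x):=\min_{1\le i\le N}f_i(x),$$
where $D_N=(f_1,\dots,f_N)$.

**Assumption 3.1 (Scenarios).** The functions $f_1,\dots,f_N$ are unknown members of $\mathcal F$. The learner knows $N,T,d,\ell,B$ and $\rho$.

This replaces the GP prior of [1] by the norm bound used in the agnostic setting of [2]. We make no claim about regret averaged over a GP prior.

**Assumption 3.2 (Feedback).** In round $t$, the learner chooses $x_t\in X$, possibly at random, and observes $y_t=g(x_t)+\xi_t$. The $\xi_t$ are independent $\mathcal N(0,\rho^2)$ variables.

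Thus the noise is added after the minimum is taken. We call this feedback *unlabeled*. Under *labeled* feedback, the learner also sees the least index $i_t$ with $f_{i_t}(x_t)=g(x_t)$.

**Definition 3.1 (Minimax regret).** The average regret is
$$R_T:=\frac1T\sum_{t=1}^T\big(J(D_N)-g(x_t)\big).$$
We write $R^*(N,T)$ for the infimum over algorithms of $\sup_{D_N\in\mathcal F^N}\mathbb ER_T$ under unlabeled feedback, and $R^{\rm lab}(N,T)$ for the same quantity under labeled feedback.

The quantity $R_T$ is the scenario regret of [1], with the evaluated scenario being the worst one at $x_t$. Since scenarios may be repeated, $R^*(N,T)$ is nondecreasing in $N$.

**Definition 3.2 (Minimax regret under re-draw).** Suppose the scenarios are drawn independently from an unknown distribution on $\mathcal F$. As in [1], an additional scenario is drawn from this distribution $\alpha(T)$ times during the run, and $f_{N+1}^t$ denotes the one in force in round $t$. We write $R^{\rm re\text{-}draw}(N,T)$ for the infimum over algorithms with unlabeled feedback of the supremum over distributions of
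$$\mathbb E\,\frac1T\sum_{t=1}^T\big(J(D_N\cup f_{N+1}^t)-g(x_t)\big).$$

## 4 Scenario Regret without Labels

We first state the regret bounds. We then describe the construction and the algorithm behind them, and return to re-draws at the end.

### 4.1 Minimax regret

With labels, the query rule of [1] and the usual UCB argument suffice.

**Proposition 4.1 (Labeled feedback).** *For $N\le T$, we have $R^{\rm lab}(N,T)\le CL^{d+1}\sqrt{N/T}$.*

Our main result describes the regret when labels are removed.

**Theorem 4.1 (Unlabeled feedback).** *Under Assumptions 3.1 and 3.2, there are constants $C$ and $T_0$, depending only on $d,\ell,B,\rho$, such that the following statements hold for $T\ge T_0$.*

1. *If $1\le N\le\sqrt L$ and $A:=\sqrt L/N$, then*
$$\Big(\frac{A}{C\log(2A)}\Big)^{dN}\le\sqrt T\,R^*(N,T)\le L^C(CA)^{dN}.$$
2. *If $\sqrt L\le N\le T$, then*
$$\Big|\log\big(\sqrt T\,R^*(N,T)\big)-\sqrt{dL\log\big(N/\sqrt L\big)}\Big|\le C\big(\sqrt L+\log N\big).$$

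*The same statements hold if $X$ is replaced by a finite subset that comes within $T^{-2}$ of every point of the cube.*

**Corollary 4.1 (Limit of the scenario bound).** *There are no function $\Phi$ and constant $a$ such that $R^*(N,T)\le\Phi(N)(\log T)^a/\sqrt T$ for every $N$ and all sufficiently large $T$.*

This follows from part 1 by fixing $N>2a/d$ and letting $T\to\infty$.

### 4.2 A narrow peak built from many scenarios

A single function that forms a peak must be small at all distances from the peak. In a minimum, each scenario needs to be small only on one shell around the peak. It may be large elsewhere, because the other scenarios conceal it there. We use $M$ shells with geometrically decreasing radii and a squared Chebyshev polynomial on each.

**Lemma 4.1 (Peak construction).** *Let $(D,M)$ be either $(d/2,N)$ or $(d,\lfloor N/(2d)\rfloor)$, with $M\ge1$. Let $\theta>0$, $\lambda:=\log\coth\theta$ and $0<\Lambda\le L$. There are $f_1,\dots,f_N\in\mathcal F$ whose minimum satisfies $0\le g\le g(0)=Be^{-\Lambda}$ on $[-1,1]^d$ and*
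$$\int_{[-1,1]^d}g^2\le Cg(0)^2\Big(e^{-4D\theta M}+ML^De^{4D\theta+4\lambda}e^{-2\sqrt{2D\lambda\Lambda}}\Big).\tag{2}$$

The first choice of $(D,M)$ uses one radial scenario per shell and gives part 1 of Theorem 4.1. The second uses one scenario per face of a cubical shell and gives part 2.

### 4.3 A matching algorithm

Let $f\in\mathcal F$. By Cauchy's estimates, its Taylor coefficient of index $\mathbf a$ at the origin has modulus at most $C6^{-|\mathbf a|}$. Truncate the series at total degree $CL$, and round each coefficient toward zero to a multiple of $T^{-2}$. The result is within $1/T$ of $f$ on $X$.

Let $\mathcal P$ be the finite set of polynomials obtained in this way. Its members are bounded by a constant $B_1$ on $\mathbb D_3$, and hence are $C$-Lipschitz on $X$. Let $\mathcal G$ be the set of minima of $N$ members of $\mathcal P$. Counting coefficients gives
$$\log|\mathcal G|\le CNL^{d+1}.\tag{3}$$

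The next lemma is the converse of Lemma 4.1. It provides one sampling distribution that detects every peak on a given set, even if the set has thin parts or cusps.

**Lemma 4.2 (Sampling distribution).** *Let $S$ and $n$ be as in Theorem 2.3. Let $\theta>0$, let $\lambda:=\log\coth\theta$, and let $m\ge1$ be an integer. Set*
$$H:=C(nm)^C\exp\Big(\frac{dL}{2m}+(2m+d)\lambda+2dN\theta\Big)\tag{4}$$
*with $C$ sufficiently large. There is a probability measure $\pi_S$ on $S$ with the following property. If $h_1,\dots,h_N$ are real polynomials bounded by $2B_1$ on $\mathbb D_3$, and $x\in S$ satisfies $\Delta:=\min_i|h_i(x)|\ge T^{-1/2}$, then*
$$\Delta^2\le H\int\min_ih_i^2\,d\pi_S.$$

To use this lemma, we need an estimate of $g$ with few polynomial pieces. An average over $\mathcal G$ may have too many, so we use a median of a small sample.

**Lemma 4.3 (Median estimate).** *There is an odd integer $K\le CL$ such that, for every distribution $W$ on $\mathcal G$, the pointwise median $\hat g$ of some $K$ members of $\mathcal G$ satisfies*
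$$(\hat g(x)-y)^2\le8\,\mathbb E_{g'\sim W}(g'(x)-y)^2+CT^{-2}\quad\text{for all }x\in X,\ y\in\mathbb R.\tag{5}$$

Fix a tolerance $\kappa\ge T^{-1/2}$. Given such a median, let $\hat J:=\max_X\hat g$. The *level* of $x$ is the least integer $j\ge0$ with $\hat J-\hat g(x)\le2^j\kappa$. It is at most $CL$.

Partition $X$ into *cells* according to the signs of the polynomials
$$p-p',\qquad\hat J-p-2^j\kappa\quad(0\le j\le CL),$$
and of the $2d$ affine functions defining the cube. Here $p,p'$ range over the at most $KN$ polynomials that make up $\hat g$. On each cell $S$, the median equals one polynomial $p_S\in\mathcal P$, and the level is a constant $j_S$. By Theorem 2.2, a number $n\le(CNL)^C$, independent of $\hat g$ and $\kappa$, bounds both the number of cells and the sum of the degrees defining each.

**Algorithm 1 (Median-based exploration).**

*Input:* $\theta>0$. Set $\lambda:=\log\coth\theta$ and $m:=\lceil\sqrt{dL/(4\lambda)}\rceil$. Take $H$ from (4), and set $\kappa:=\sqrt{nHNL^{d+1}/T}$.

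For $t=1,\dots,T$:

1. Form the distribution $W_t(g')\propto\exp\big(-\frac1{4\rho^2}\sum_{s<t}(y_s-g'(x_s))^2\big)$ on $\mathcal G$.
2. Let $\hat g_t$ be the first median, in a fixed enumeration, that satisfies (5) for $W_t$. Form its cells.
3. Let $\pi_t$ be the mixture that gives weight $2^{-j_S}/n$ to $\pi_S$ for each cell $S$, and the remaining weight to a maximizer of $\hat g_t$.
4. Draw $x_t\sim\pi_t$ and observe $y_t$.

The algorithm enumerates $\mathcal G$. Its purpose is to establish the statistical limit.

**Proposition 4.2 (Regret of Algorithm 1).** *Under Assumptions 3.1 and 3.2, for every $\theta>0$,*
$$\sqrt T\,\mathbb ER_T\le(CNLm)^C\exp\big(\sqrt{dL\lambda}+dN\theta+C\lambda\big).$$

### 4.4 Regret under re-draw

**Corollary 4.2 (Re-draw).** *For $2L\le N\le T$ and every frequency of re-draw,*
$$R^*\big(\lfloor N/(2L)\rfloor,T\big)-\frac{4B}T\le R^{\rm re\text{-}draw}(N,T)\le R^*(N,T).$$
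*In particular, fix $\nu,\eta,\zeta\in(0,1)$, let $\alpha(T)=\lceil T^\nu\rceil$, and take $N=\lceil\alpha(T)\eta^{-1}\log(1/\zeta)\rceil$ as in [1]. Then*
$$\limsup_{T\to\infty}\Big|\frac{\log R^{\rm re\text{-}draw}(N,T)}{\log T}+\frac12-\sqrt{d\nu}\Big|\le C\nu.$$

## 5 Comparison of Rates

The table evaluates Proposition 4.1 and Theorem 4.1 as $T\to\infty$. The lower bound in the second row uses part 1 with $A$ near a large constant, together with monotonicity in $N$.

| $N$ | Upper bound on $\sqrt T\,R^{\rm lab}$ | $\sqrt T\,R^*$ |
|---|---|---|
| fixed | $O(L^{d+1})$ | $L^{dN/2+O(1)}$ |
| $\lfloor\sqrt L\rfloor$ | $O(L^{d+5/4})$ | $\exp(\Theta(\sqrt L))$ |
| $\lceil L^a\rceil$, $a>1/2$ | $O(L^{d+1+a/2})$ | $\exp\big((1+o(1))\sqrt{d(a-1/2)L\log L}\big)$ |
| $\lceil T^\nu\rceil$, $0<\nu<1$ | $T^{\nu/2+o(1)}$ | $T^{\sqrt{d\nu}+O(\nu)+o(1)}$ |

About $\sqrt{\log T}$ scenarios already make the cost of hiding the label larger than every power of $\log T$. For sufficiently small $\nu>0$, the last row shows that this cost is a positive power of $T$.

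## 6 Conclusion and Future Directions

For scenarios in a ball of the squared exponential RKHS on a cube of fixed dimension, a guarantee of order $\sqrt{N/T}$ up to a fixed power of $\log T$ requires more feedback than the noisy minimum. The label of the worst scenario is enough. Without it, the power of $\log T$ grows linearly in $N$ at first, and the growth changes form near $N=\sqrt{\log T}$.

Our bounds do not give the exact power of $\log T$ for a given fixed $N$, or the exact exponent of $T$ for $N=T^\nu$. Other open directions are an efficient algorithm, regret averaged over a GP prior, and noise added to each scenario before the minimum is taken.

## Appendix: Mathematical Proofs

### A.1 Proof of Lemma 2.1

For $z\in\mathbb C\setminus E$, let
$$\psi(z):=\int_E\frac{\operatorname{sgn}t}{t-z}\,dt.$$
This function is holomorphic, with $\psi(0)=4\theta$ and $\psi(z)=O(1/|z|)$ at infinity. Also,
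$$|\operatorname{Im}\psi(z)|\le\int_E\frac{|\operatorname{Im}z|}{|t-z|^2}\,dt<\pi.$$
Hence $\tanh(\psi/4)$ is holomorphic with modulus less than one. The function $P\tanh^m(\psi/4)$ extends holomorphically to infinity, and the upper limit of its modulus at each point of $E$ is at most $\max_E|P|$. The maximum principle, applied at $z=0$, gives the claim. ∎

### A.2 Proof of Proposition 4.1

Keep one posterior per scenario, and use $y_t$ to update only the posterior with index $i_t$. Let $\sqrt\beta:=B+\sqrt{2\gamma_T+2\log(NT)}$ and $U_t^i:=\mu_{t-1}^i+\sqrt\beta\,\sigma_{t-1}^i$. Following [1], choose $x_t\in\arg\max_x\min_iU_t^i(x)$.

The label $i_t$ is determined before $\xi_t$ is drawn, so Theorem 2.1 applies to each scenario. With probability at least $1-1/T$, all confidence bounds hold. On this event,
$$J(D_N)\le\min_iU_t^i(x_t)\le U_t^{i_t}(x_t)\le g(x_t)+2\sqrt\beta\,\sigma_{t-1}^{i_t}(x_t).$$
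Since $\sum_t\sigma_{t-1}^{i_t}(x_t)^2\le CN\gamma_T$, the Cauchy–Schwarz inequality gives $R_T\le C\sqrt{\beta N\gamma_T/T}$. Both $\beta$ and $\gamma_T$ are at most $CL^{d+1}$. The complementary event contributes at most $2B/T$ to the expectation. ∎

### A.3 Proof of Lemma 4.1

For the first choice of $(D,M)$, let $\mathcal Q$ consist of the polynomial $\|x\|_2^2/d$. For the second, let it consist of the $d$ coordinate functions and their negatives. In both cases $M|\mathcal Q|\le N$. The function $\bar q:=\max_{q\in\mathcal Q}q$ maps $[-1,1]^d$ into $[0,1]$, and $\{\bar q\le y\}$ has volume at most $Cy^D$.

Let $q\in\mathcal Q$, and let $i\le L$ be a nonnegative integer. The polynomial $q^i$ has degree at most $2i$, and the absolute values of its coefficients sum to one. By (1) and the triangle inequality,
$$\|\Gamma q^i\|_k\le(C_1L)^i,\qquad C_1:=2\max\{1,\ell^2\}.\tag{6}$$

Put $b_j:=e^{-4\theta j}$ and $s_j:=4\theta j+\log(2C_1L)$. For $1\le j\le M$, let $m_j$ be the largest even integer not exceeding $\Lambda/s_j$, so that $0\le m_j\le L$. With $\mathsf T_i$ denoting the Chebyshev polynomial of degree $i$, define
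$$\tau_j(y):=\frac{b_{j-1}+b_j-2y}{b_{j-1}-b_j},\qquad P_j(y):=\left(\frac{\mathsf T_{m_j/2}(\tau_j(y))}{\mathsf T_{m_j/2}(\tau_j(0))}\right)^2.$$
We have $\tau_j(0)=\coth2\theta=\cosh\lambda$, so the denominator inside the square equals $\cosh(\lambda m_j/2)$. Therefore
$$0\le P_j\le\min\{1,4e^{-\lambda m_j}\}\quad\text{on }[b_j,b_{j-1}].\tag{7}$$

Moreover, $P_j(y)$ is a product of $m_j$ factors $1-y/y'$ with $y'\in[b_j,b_{j-1}]$. Hence $P_j\le1$ on $[0,b_j]$. Expanding the product and using (6) gives
$$\|\Gamma\cdot(P_j\circ q)\|_k\le(1+C_1L/b_j)^{m_j}\le e^{s_jm_j}\le e^\Lambda.$$

Take as scenarios the functions $Be^{-\Lambda}\Gamma\cdot(P_j\circ q)$ for $1\le j\le M$ and $q\in\mathcal Q$, with repetitions to make up $N$. They belong to $\mathcal F$, are nonnegative, and equal $Be^{-\Lambda}$ at the origin.

At a point $x\in[-1,1]^d$, choose $q$ attaining $\bar q(x)$. If $\bar q(x)\in[b_j,b_{j-1}]$, apply (7). If $\bar q(x)\le b_M$, use $P_M\le1$. This shows that $g\le g(0)$ and
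$$\int_{[-1,1]^d}g^2\le Cg(0)^2\Big(b_M^D+\sum_{j=1}^Mb_{j-1}^De^{-2\lambda m_j}\Big).$$
Since $m_j\ge\Lambda/s_j-2$,
$$b_{j-1}^De^{-2\lambda m_j}\le(2C_1L)^De^{4D\theta+4\lambda}\exp\big(-Ds_j-2\lambda\Lambda/s_j\big).$$
Finally, $Ds_j+2\lambda\Lambda/s_j\ge2\sqrt{2D\lambda\Lambda}$, which proves (2). ∎

### A.4 Proof of Lemma 4.2

Apply Theorem 2.3 with smoothness $m+1$, obtaining $K'\le C(nm)^C$ maps. Let
$$\omega(v):=(\sin^2\pi v_1,\dots,\sin^2\pi v_d).$$
Define $\pi_S$ as the law of $\phi(\omega(V))$, where $\phi$ is a uniformly chosen map and $V$ is independent and uniform on $[0,1]^d$. This is well defined because $\omega(V)\in(0,1)^d$ almost surely.

*Step 1: polynomial approximation along lines.* Write $x=\phi(w)$ for one of the maps, with $w=\omega(v)\in(0,1)^d$. Let $\tilde\phi$ be the Taylor polynomial of $\phi$ at $w$ of degree $m$. Its coefficients are bounded by one, and there are at most $d^j$ multi-indices of order $j$. Thus, for complex $w'$ with $\|w'-w\|_\infty\le1/(2d)$,
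$$\|\tilde\phi(w')-x\|_\infty\le\sum_{j\ge1}2^{-j}=1,$$
so $\tilde\phi(w')\in\mathbb D_2$. For $w'\in(0,1)^d$, Taylor's theorem gives
$$\|\phi(w')-\tilde\phi(w')\|_\infty\le(d\|w'-w\|_\infty)^{m+1}.\tag{8}$$

Fix a unit vector $\mathbf e\in\mathbb R^d$, and put $r_0:=1/(2\pi d\cosh\pi)$. The derivative of $\sin^2\pi z$ has modulus at most $\pi\cosh\pi$ when $|\operatorname{Im}z|\le1/2$. Hence, for complex $|t|\le r_0$,
$$\|\omega(v+t\mathbf e)-w\|_\infty\le|t|/(2dr_0).$$
The function $t\mapsto h_i(\tilde\phi(\omega(v+t\mathbf e)))$ is therefore holomorphic and bounded by $2B_1$ on this disc. Let $P_i$ be its Taylor polynomial at zero of degree $m$. Then $P_i(0)=h_i(x)$.

Each $h_i$ is $C$-Lipschitz on $[-2,2]^d$. Combining this fact with (8) and Cauchy's estimates, we obtain a constant $C_2\ge1$ such that
$$|h_i(\phi(\omega(v+t\mathbf e)))-P_i(t)|\le C_2(|t|/r_0)^{m+1}.$$
This holds for real $|t|\le r_0/2$, apart from the finitely many $t$ for which $\omega(v+t\mathbf e)\notin(0,1)^d$. Set
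$$r:=\frac{r_0}{2C_2}e^{-\lambda}T^{-1/(2m)}.$$
For $|t|\le r$, the error is at most $\frac12e^{-\lambda m}T^{-1/2}\le\frac12e^{-\lambda m}\Delta$.

*Step 2: the polynomials cannot be small at all scales.* The set
$$I:=\{t\in\mathbb R:re^{-2N\theta-1}\le|t|\le r\}$$
has logarithmic measure $4N\theta+2$. By Lemma 2.1 and the identity $e^{-\lambda}=\tanh\theta$, each set
$$\{t\in I:|P_i(t)|\le e^{-\lambda m}|P_i(0)|\}$$
has logarithmic measure at most $4\theta$. Removing these $N$ sets leaves logarithmic measure at least two. By Step 1, almost everywhere on the remainder,
$$G(v+t\mathbf e)\ge\tfrac14e^{-2\lambda m}\Delta^2,\qquad\text{where }G:=\min_i(h_i\circ\phi\circ\omega)^2.$$
Writing $|t|^{d-1}dt=|t|^d\,dt/|t|$, we conclude that
$$\int_{-r}^rG(v+t\mathbf e)|t|^{d-1}dt\ge\tfrac12e^{-2\lambda m}\Delta^2r^de^{-d(2N\theta+1)}.$$

*Step 3: integration over directions.* The function $G$ has period one in each coordinate, and the ball of radius $r<1/2$ about $v$ lies in one period cube. Polar coordinates give
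$$\int\min_ih_i^2\,d\pi_S\ge\frac c{K'}\,\Delta^2r^de^{-2\lambda m-2dN\theta}.$$
Substituting the value of $r$ proves the lemma. ∎

### A.5 Proof of Lemma 4.3

Draw $K$ independent functions from $W$, and let $\hat g$ be their median. Fix a point $x'$ of the grid $\{0,1/T,\dots,1\}^d$. Let $a$ be the least number with $W(g'(x')\le a)\ge1/4$. A sample falls strictly below $a$ with probability at most $1/4$. By Hoeffding's inequality, $\hat g(x')<a$ has probability at most $e^{-K/8}$. The same argument applies to the upper quartile.

Choose an odd $K\le CL$ with $2(T+1)^de^{-K/8}<1$. Then some outcome satisfies, at every grid point,
$$W\big(g'(x')\le\hat g(x')\big)\ge\tfrac14,\qquad W\big(g'(x')\ge\hat g(x')\big)\ge\tfrac14.$$
For any $y$, one of these two events implies $|g'(x')-y|\ge|\hat g(x')-y|$. Hence
$$|\hat g(x')-y|\le2\big(\mathbb E_W(g'(x')-y)^2\big)^{1/2}.$$
Minima and medians preserve a common Lipschitz constant. Passing from $x'$ to a point $x$ within $1/T$ in each coordinate therefore adds at most $C/T$ to the right side. Squaring gives (5). ∎

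### A.6 Proof of Proposition 4.2

Suppose first that the objective $g=\min_ip_i$ belongs to $\mathcal G$. Write $J:=\max_Xg$ and $\mathcal E_t:=\int(\hat g_t-g)^2d\pi_t$.

*Step 1: total estimation error.* We use the standard analysis of exponential weights. Let
$$Z_t:=\sum_{g'\in\mathcal G}\exp\Big(-\frac1{4\rho^2}\sum_{s<t}\big[(y_s-g'(x_s))^2-(y_s-g(x_s))^2\big]\Big).$$
Then $Z_1=|\mathcal G|$ and $Z_{T+1}\ge1$. With $\delta:=g'(x_t)-g(x_t)$, round $t$ multiplies the term of $g'$ by $\exp(-(\delta^2-2\delta\xi_t)/(4\rho^2))$. The expectation of this factor over $\xi_t$ is $e^{-\delta^2/(8\rho^2)}$. This is at most $1-c\delta^2$, since $|\delta|\le2B_1$. By Jensen's inequality,
$$\mathbb E\log\frac{Z_{t+1}}{Z_t}\le-c\,\mathbb E\,\mathbb E_{g'\sim W_t}(g'(x_t)-g(x_t))^2.$$
Summing over $t$ and using (3) and (5), we obtain
$$\sum_{t=1}^T\mathbb E\,\mathcal E_t\le CNL^{d+1}.\tag{9}$$

*Step 2: regret in one round.* Let $\hat J_t:=\max_X\hat g_t$. Then
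$$J-\int g\,d\pi_t=(J-\hat J_t)+\int(\hat J_t-\hat g_t)\,d\pi_t+\int(\hat g_t-g)\,d\pi_t.$$
The second term is at most $\sum_S(2^{-j_S}/n)2^{j_S}\kappa\le\kappa$. The third is at most $\sqrt{\mathcal E_t}\le\kappa+\mathcal E_t/\kappa$.

Suppose that the first term exceeds $\kappa$. Let $x^*$ maximize $g$, let $S$ be its cell, and put
$$\Delta:=g(x^*)-\hat g_t(x^*)=(J-\hat J_t)+(\hat J_t-\hat g_t(x^*)).$$
By the definition of the level, $\Delta\ge\max\{\kappa,2^{j_S-1}\kappa\}$.

Set $h_i:=p_i-p_S$. On $S$ we have $g-\hat g_t=\min_ih_i$, and so $(g-\hat g_t)^2\ge\min_ih_i^2$. At $x^*$ this minimum is positive, so $\min_i|h_i(x^*)|=\Delta$. Lemma 4.2 now gives
$$\Delta^2\le H\int(g-\hat g_t)^2d\pi_S\le2^{j_S}nH\mathcal E_t.$$
It follows that $J-\hat J_t\le\Delta\le2nH\mathcal E_t/\kappa$. In all cases, therefore,
$$J-\int g\,d\pi_t\le3\kappa+3nH\mathcal E_t/\kappa.$$
By (9) and the choice of $\kappa$, we get $\mathbb ER_T\le C\kappa$.

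*Step 3: general scenarios.* For scenarios in $\mathcal F$, some member of $\mathcal G$ is within $1/T$ of $g$ on $X$. The Kullback–Leibler divergence between the laws of the history under these two objectives is at most $1/(2\rho^2T)$. By Pinsker's inequality and boundedness of the regret, the two expected average regrets differ by at most $C/\sqrt T\le C\kappa$.

Finally, the choice of $m$ gives $dL/(4m)+m\lambda\le\sqrt{dL\lambda}+\lambda$. Inserting (4) into $\kappa$ completes the proof. ∎

### A.7 Proof of Theorem 4.1

We begin with the usual change-of-measure argument for a hidden peak.

**Lemma A.1 (Hidden peak).** *Suppose that a minimum $g$ of $N$ members of $\mathcal F$ satisfies $0\le g\le g(0)$ on $[-1,1]^d$ and $\int_{[-1,1]^d}g^2\le g(0)^2/H$, where $H\ge16$. Then*
$$R^*(N,T)\ge\tfrac12\min\big\{g(0),\tfrac\rho2\sqrt{H/T}\big\}.$$

*Proof.* Let $\varepsilon$ be the minimum on the right, and scale the scenarios down so that $g(0)=\varepsilon$. Let $z$ be uniform on $X$. The translate $g_z:=g(\cdot-z)$ is an admissible objective with maximum $\varepsilon$. For every $x\in X$, the average of $g_z(x)^2$ over $z$ is at most $\varepsilon^2/H$.

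Fix an algorithm. Let $\mathbb P_z$ be the law of its history under $g_z$, and $\mathbb P_\circ$ the law under the zero objective. Then
$$\mathrm{KL}(\mathbb P_\circ\|\mathbb P_z)=\frac1{2\rho^2}\,\mathbb E_\circ\sum_tg_z(x_t)^2,$$
whose average over $z$ is at most $T\varepsilon^2/(2\rho^2H)\le1/8$. By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/4$.

The reward $T^{-1}\sum_tg_z(x_t)$ lies in $[0,\varepsilon]$. Its expectation under $\mathbb P_\circ$, averaged over $z$, is at most $\varepsilon/\sqrt H\le\varepsilon/4$. Its averaged expectation under $\mathbb P_z$ is thus at most $\varepsilon/2$. Some $z$ therefore has expected regret at least $\varepsilon/2$. ∎

Apply the lemma with $H=16$ and every scenario equal to $c\,\Gamma(x)(1-\|x\|_2^2/d)^j$, where $j$ is a large constant integer and $c$ is small. This gives, for every $N$,
$$\sqrt T\,R^*(N,T)\ge c.\tag{10}$$

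*Lower bound in part 1.* Define $\theta$ by $e^\theta=A/(C_3\log(2A))$, where $C_3\ge1$ is chosen below. Let $\theta_0\ge1$ be another constant. If $\theta<\theta_0$, then (10) gives $\sqrt T\,R^*\ge c\,e^{dN(\theta-\theta_0)}$, which implies the claim.

Otherwise, apply Lemma 4.1 with $(D,M)=(d/2,N)$ and $\Lambda=L/4$. Here $2e^{-2\theta}\le\lambda\le1$, so
$$2\sqrt{2D\lambda\Lambda}=\sqrt{d\lambda L}\ge\sqrt L\,e^{-\theta}=C_3N\log(2A).$$
Since $\theta\le\log(2A)$ and $L=N^2A^2$,
$$\log\big(ML^De^{4D\theta+4\lambda}\big)+2dN\theta\le CN\log(2A),$$
with $C$ independent of $C_3$ and $\theta_0$. For large $C_3$, the second term of (2) is therefore at most the first.

We may thus take $H=c\,e^{2dN\theta}$ in Lemma A.1, and $H\ge16$ if $\theta_0$ is large. We have $\log H\le C\sqrt L$ and $g(0)=BT^{-1/4}$. For large $T$, the minimum in that lemma is hence its second entry. This gives $\sqrt T\,R^*\ge c\,e^{dN\theta}$, which implies the claim.

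*Lower bound in part 2.* Put $u:=\log(N/\sqrt L)\le\log N$, and define $H$ by
$$\log H:=2\sqrt{dLu}-C_4(\sqrt L+u),$$
where $C_4$ is a large constant. It suffices to show that $R^*\ge c\sqrt{H/T}$. If $H<16$, this follows from (10). Otherwise $\log H>0$, which forces
$$C_4^2/(4d)<u<4dL/C_4^2.$$
Thus $u$ is large and $u/L$ is small. Apply Lemma 4.1 with
$$(D,M)=\big(d,\lfloor N/(2d)\rfloor\big),\qquad\theta=\frac{\sqrt{dLu}}{2dM},\qquad\Lambda=\frac L2-\sqrt{dLu}>0.$$
The first term in parentheses in (2) equals $e^{-2\sqrt{dLu}}$.

For the second term, note that $N/(4d)\le M\le N/(2d)$ for large $T$. Hence
$$\sqrt{du}\,e^{-u}\le\theta\le2\sqrt{du}\,e^{-u}\le1.$$
Since $1/\theta\le\coth\theta\le2/\theta$ on $(0,1]$, we get $u-\log(2\sqrt{du})\le\lambda\le u+1$. In particular, $\sqrt\lambda\ge\sqrt u-C\ge0$. Also, $\sqrt{2\Lambda}\ge2\Lambda/\sqrt L=\sqrt L-2\sqrt{du}>0$. Multiplying these bounds,
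$$2\sqrt{2d\lambda\Lambda}\ge2\sqrt{dLu}-C(\sqrt L+u).$$

The remaining factors in (2) are at most $e^{C(\sqrt L+u)}$. None of these constants depends on $C_4$. For large $C_4$, the integral in (2) is therefore at most $g(0)^2/H$. Since $g(0)=Be^{\sqrt{dLu}}/\sqrt T\ge B\sqrt{H/T}$, Lemma A.1 gives $R^*\ge c\sqrt{H/T}$.

*Upper bound in part 1.* Use Proposition 4.2 with $\theta=\log(2A)$. Then $1/(2A^2)\le\lambda\le1/A^2$. It follows that $m\le CL$ and $\sqrt{dL\lambda}\le\sqrt d\,N$. Hence $\sqrt T\,R^*\le L^C(CA)^{dN}$.

*Upper bound in part 2.* Use Proposition 4.2 with $\theta=\sqrt L/N=e^{-u}$. Then $\log\coth1\le\lambda\le u+1$. It follows that $m\le C\sqrt L$, $dN\theta=d\sqrt L$ and $\sqrt{dL\lambda}\le\sqrt{dLu}+\sqrt{dL}$. These estimates give the claim.

*Finite domains.* An algorithm on the finite subset is also an algorithm on $X$, with regret larger by at most $CT^{-2}$. Conversely, round each query of an algorithm on $X$ to the subset. This changes each observation mean by at most $CT^{-2}$. By Pinsker's inequality, it changes the law of the history by at most $CT^{-3/2}$ in total variation. The two minimax regrets thus differ by at most $CT^{-3/2}$. By (10), they are within a factor of two for large $T$. ∎

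### A.8 Proof of Corollary 4.2

Adding a scenario cannot increase $J$, which proves the upper bound.

For the lower bound, let $N':=\lfloor N/(2L)\rfloor$. Given any $N'$ members of $\mathcal F$, consider the uniform distribution on them. All of them occur among the $N$ draws with probability at least $1-N'e^{-N/N'}\ge1-1/T$. On this event, $g$ is their minimum and no re-draw changes $J$. The regret under re-draw then equals the regret of the same algorithm on the given $N'$ scenarios. Both regrets are bounded in absolute value by $2B$, so their expectations differ by at most $4B/T$. Taking the supremum over the $N'$ functions proves the lower bound.

For the last claim, both $N$ and $N'$ equal $T^{\nu+o(1)}$. Apply part 2 of Theorem 4.1 to each, and note that $4B/T$ is negligible by (10). ∎

## References

[1] S. D. Bopardikar and V. Srivastava. Scenario approach for robust blackbox optimization in the bandit setting. arXiv:1804.10932, 2018.

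[2] N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*, 2010.

[3] J. Scarlett, I. Bogunovic and V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.

[4] S. Iwazaki. Tighter regret lower bound for Gaussian process bandits with squared exponential kernel in hypersphere. arXiv:2602.17940, 2026.

[5] C. Ma and J. Scarlett. A general $\widetilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.

[6] I. Bogunovic, J. Scarlett, S. Jegelka and V. Cevher. Adversarially robust optimization with Gaussian processes. *NeurIPS*, 2018.

[7] Z. Wang and J. Scarlett. Max-min grouped bandits. *AAAI*, 2022.

[8] R. Astudillo and P. Frazier. Bayesian optimization of composite functions. *ICML*, 2019.

[9] R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.

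[10] N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. *ICML*, 1999.

[11] D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.

[12] G. Binyamini and D. Novikov. Complex cellular structures. *Annals of Mathematics* 190, 2019. arXiv:1802.07577.

[13] Y. Yomdin. Smooth parametrizations in dynamics, analysis, diophantine and computational geometry. *Japan Journal of Industrial and Applied Mathematics* 32, 2015.

[14] K. Varadarajan and X. Xiao. A near-linear algorithm for projective clustering integer points. *SODA*, 2012.

[15] I. Steinwart, D. Hush and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory* 52, 2006.

[16] Y. Abbasi-Yadkori. *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta, 2012.

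[17] R. Pollack and M.-F. Roy. On the number of cells defined by a set of polynomials. *Mathematika* 40, 1993.

[18] Ch. Pommerenke. Über die analytische Kapazität. *Archiv der Mathematik* 11, 1960.
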